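\documentclass[11pt,letterpaper,leqno]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\s}{\mathbb{S}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\title{Finding nearly asymptotically independent groups in heavy-tailed
multivariate data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two groups of heavy-tailed risks are nearly asymptotically independent if, in an
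extreme event, one group or the other carries at most a small fraction $c$ of the
total loss. Lehtomaa and Resnick call such an allowance a buffer and test the
property for groups chosen by the analyst. We ask whether the best groups can be
found when there are too many risks to try every possibility.

The price of an efficient search turns out to be a logarithmic factor in the
buffer. For fixed $c$, a randomized polynomial time algorithm splits $N$ risks so
that the empirical angular mass outside the buffers of width $c$ is no larger than
the least mass any split leaves outside buffers that are $O(\log N)$ times
narrower. No model or separation condition is assumed. A deterministic version
loses a factor $6$ in mass. The logarithm cannot be improved to
$o(\log N/\log\log N)$ unless NP has subexponential randomized algorithms, and
methods based on bivariate distributions need a factor of order $N$.
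\end{abstract}\section{Introduction}\label{sec:intro}

This paper considers two questions. Given many heavy-tailed risks, can one find
the division into two groups that comes closest to asymptotic independence? If the
search must be efficient, how much has to be conceded?

An insurer or a portfolio manager would like to know of groups of risks that do
not suffer large losses together. Exact asymptotic independence is a lot to ask of
data, and Lehtomaa and Resnick \cite[Section 3]{LR} propose a weaker requirement.
They add up the risks in each group and record the share of an extreme total loss
that falls on the first group. They then test whether this share concentrates on
$[0,c]\cup[1-c,1]$, where $c$ is a \emph{buffer} such as $0.05$. The groups are an
input to the test. In \cite[Section 4.2]{LR} they come from industry labels and a
graph of pairwise dependence. Without such guidance, $N$ risks offer $2^{N-1}-1$
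candidates.

There is a large literature on groups of variables that are extreme together; see
\cite{GSC,CSS,MW} and the survey \cite{EI}. The work closest to our question is
that of Fomichov and Ivanovs \cite{FI} and of Boulin, Di Bernardino, Lalo\"e and
Toulemonde \cite{BDLT}, who give conditions under which clustering recovers
asymptotically independent groups. Both assume that the independence is exact in
the limit. In that case the finest groups are the connected components of the
graph of pairwise asymptotic dependence. Buffers destroy this description, as
Example \ref{ex:pairs} shows. Computational hardness has appeared in extreme value
theory through the realization problem for tail dependence matrices \cite{JNS}. We
know of no earlier study of the search for buffered groups.

Our problem also has relatives in combinatorial optimization. With $c=0$,
minimizing the number of observations outside the buffers is the minimum cut
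problem for hypergraphs, which is solvable in polynomial time \cite{Lawler}. Asking
that no observation falls outside a positive buffer resembles asking for a cut with
few edges at each vertex. For cuts between two prescribed vertices of an $N$-vertex
graph, \cite{CGS} gives an $O(\sqrt N)$ approximation of that objective and
\cite{KMZ} proves hardness below the factor $2$. That objective allows no
exceptional vertices, whereas extreme value data always have exceptional
observations.

Let $p_c(A)$ be the number of extreme observations for which the share of the group
$A$ lies strictly between $c$ and $1-c$. We look for a group $B$ with
\begin{equation}\label{eq:goal}
p_c(B)\le \min_A\, p_{c/\Lambda}(A),
\end{equation}
where $\Lambda\ge1$ is as small as possible. Thresholding the coordinates at $c/N$,
in the manner of \cite{GSC}, and taking a minimum cut of the resulting hypergraph
achieves $\Lambda=N$. We show that $\Lambda=O(\log N)$ is achievable in polynomial
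time for each fixed $c$ (Theorem \ref{thm:exact}). Under a standard complexity
assumption, $\Lambda=o(\log N/\log\log N)$ is not (Theorem \ref{thm:hard}).

\subsection{Why pairwise summaries cannot locate the groups}

The next example gives three models with the same bivariate distributions. Each has
exactly one good division of the risks, and the three divisions are different.

\begin{example}\label{ex:pairs}
Divide $N=3M$ indices, $M\ge2$, into sets $G_1,G_2,G_3$ of size $M$. Fix
$g\in\{1,2,3\}$ and give weights $w(I)$ to index sets $I$ as follows.
\begin{itemize}
\item Each set $G_g\cup\{j\}$ with $j\notin G_g$ has weight $1$.
\item A pair inside $G_g$ has weight $1$, and a singleton in $G_g$ has weight
$2M^2-3M+1$.
\item A pair outside $G_g$ has weight $2M+1$ if it lies in one of the other two
sets, and weight $1$ if it meets both.
\end{itemize}
All other weights are zero. With independent unit Fr\'echet variables $F_I$, put
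$Z^{(i)}=\max_{I\ni i}w(I)F_I$.

The law of $(Z^{(i)},Z^{(j)})$ depends only on the total weights of the sets that
contain $i$, that contain $j$, and that contain both. The first two totals equal
$2M^2$. The third is $2M+1$ if $i$ and $j$ lie in the same $G_l$, and $1$ otherwise.
Hence the bivariate laws do not depend on $g$.

In an extreme event the loss is, in the limit, shared equally over one set $I$ of
positive weight. The share of $G_g$ is then $0$, $1$ or $M/(M+1)$, so $G_g$ needs a
buffer of only $1/(M+1)$. Every other division separates a pair of positive weight
and has a share of $1/2$ with positive limiting probability. Thus no rule based on
the bivariate laws can guarantee the population version of \eqref{eq:goal} with
$\Lambda\le c(M+1)$.
\end{example}

\subsection{Structure of the paper}

Notation occupies the remainder of this section. Section \ref{sec:search} shows how
to find two sets of risks that a good division is unlikely to separate. It builds
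two search procedures on this step and transfers their guarantees from the sample to
the angular measure. Section \ref{sec:hard} proves the lower bound and closes with
the questions that remain open.

\subsection{Basic definitions}

Let $N\ge2$ and $[N]:=\{1,\dots,N\}$. We write $\|\cdot\|$ for the $L_1$-norm,
$\be_i$ for the coordinate vectors, $\#A$ for cardinality, and
$C^N_+:=\{\bx\in\mathbb{R}^N_+:\|\bx\|=1\}$. The \emph{share} of $A\subset[N]$ in
$\bx\in C^N_+$ is $\bx(A):=\sum_{i\in A}x^{(i)}$. A \emph{split} is a nonempty proper
subset $A$ of $[N]$, and its \emph{sides} are $A$ and $A^c$. Minima over $A$ are
taken over splits. Total variation distance, with values in $[0,1]$, is denoted by
$\dtv$.

\begin{definition}[Strays]
Let $0\le c<1/2$. A point $\bx\in C^N_+$ is a \emph{$c$-stray} of $A$ if
$c<\bx(A)<1-c$. For a probability measure $\mu$ on $C^N_+$, we let $q_c(A,\mu)$ be
the $\mu$-measure of the set of $c$-strays of $A$. For a list of points
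$\bx_1,\dots,\bx_k$, we let $p_c(A)$ be the number of $c$-strays of $A$ in the list.
\end{definition}

Points of a list are counted with multiplicity. Running times refer to rational
input and are measured against its length.

\subsection{Multivariate regular variation}

A random vector $\bZ\ge\mathbf{0}$ is multivariate regularly varying with
\emph{angular measure} $\s$ if $\prob(\|\bZ\|>t)$ is regularly varying with negative
index and
\[
\s_t:=\prob\bigl(\bZ/\|\bZ\|\in\cdot\bigm|\|\bZ\|>t\bigr)\Rightarrow\s,
\qquad t\to\infty .
\]
The sides of $A$ are asymptotically independent exactly when $q_0(A,\s)=0$
\cite[Theorem 3.1]{LR}. The buffered hypothesis is $q_c(A,\s)=0$.

In applications $\bx_1,\dots,\bx_k$ are the directions of the $k$ largest of $n$
independent copies of $\bZ$. Their empirical measure $\hat\s_n$ converges weakly to
$\s$, in probability, when $k\to\infty$ and $k/n\to0$ \cite[Chapter 9]{Resnick}. The
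search procedures themselves accept any list of points.

\section{Group detection}\label{sec:search}

Fix $c\in(0,1/2)$ and a list $\bx_1,\dots,\bx_k$. Throughout this section
\begin{equation}\label{eq:const}
T:=\lceil128\ln N\rceil,\qquad \Lambda:=50T,\qquad \varepsilon:=c/\Lambda .
\end{equation}
The constants are chosen to keep the proofs short.

We start from single risks and merge them into blocks. If some block has few
$c$-strays, it is the answer. If every block has many, we use them to find a merger
that is consistent with the unknown best split. This outline follows contraction
algorithms for minimum cuts \cite{Matula,KS}. The difficulty here is that a stray of
a block may spread the rest of its mass so thinly that it points to no particular
partner.

\subsection{Blocks and related quantities}

\begin{definition}
A \emph{configuration} is a partition of $[N]$ into nonempty \emph{blocks} and two
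possibly empty \emph{poles} $E_0$ and $E_1$. A point $\bx$ of the list
\emph{touches} a set $B$ if $\bx(B)>\varepsilon$. It is \emph{free} if it touches
neither pole. It is a \emph{witness} of a block $B$ if it is a $c$-stray of $B$. A
split \emph{respects} the blocks if each block lies within one of its sides.
\end{definition}

The poles will hold risks whose side has been decided. They are empty until Section
\ref{sec:exact}. A witness of $B$ touches $B$, and a point that touches $B$ touches
every larger set. We use the following observation repeatedly.
\begin{equation}\label{eq:touch}
\parbox{0.85\textwidth}{If $\bx$ touches a subset of one side of $A$ and is not an
$\varepsilon$-stray of $A$, then the other side has share at most $\varepsilon$.}
\end{equation}
In particular, a point that touches subsets of both sides is an $\varepsilon$-stray.

\begin{definition}
Let $\lambda\ge0$. A family $X$ of at least two blocks is \emph{$\lambda$-linked} if,
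for every division of $X$ into two nonempty subfamilies, more than $\lambda$ free
points touch a block of each.
\end{definition}

The next lemma is a hypergraph form of the standard count for strong components
\cite{BK}.

\begin{lemma}\label{lem:order}
In polynomial time one can find either a $\lambda$-linked family or an ordering of
the blocks such that
\begin{equation}\label{eq:order}
\parbox{0.85\textwidth}{each block is touched by at most $2\lambda$ free points that
also touch an earlier block.}
\end{equation}
\end{lemma}

\begin{proof}
Deciding whether a family is linked, and finding a violating division if it is not,
is a hypergraph minimum cut computation \cite{Lawler}. Start with the family of all
blocks and divide recursively. A violating division cannot separate a linked
subfamily. So we either find a linked family or learn that none exists.

Suppose none exists, and let $h_X(\bx)$ count the blocks of $X$ that $\bx$ touches.
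If $X$ is divided into $X_1$ and $X_2$, then
\[
(h_X-1)_+=(h_{X_1}-1)_++(h_{X_2}-1)_++\mathbf{1}(h_{X_1}\ge1,\ h_{X_2}\ge1).
\]
By induction, $\sum_{\bx\text{ free}}(h_X(\bx)-1)_+\le\lambda(\#X-1)$ for every
nonempty $X$. Since $h\le2(h-1)$ for $h\ge2$, some block of $X$ is touched by at most
$2\lambda$ free points that touch another block of $X$. Apply this to the family of
all blocks, place the resulting block last, remove it, and repeat.
\end{proof}

\subsection{Two blocks that are costly to separate}

When there is no linked family, we run a random walk on the blocks. Clustering by the
laws of random walks is familiar from \cite{PL}. The entropy argument below is a
finite version of one from the theory of bounded harmonic functions \cite{KV,BDKY}.

\begin{lemma}\label{lem:entropy}
Let $P$ be a stochastic matrix on at most $N$ states, with all entries at most $3/4$.
Then there are states $u\ne v$ with $\dtv(P^T(u,\cdot),P^T(v,\cdot))\le1/4$.
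\end{lemma}

\begin{proof}
Write $\pi^j_u=P^j(u,\cdot)$ and suppose the conclusion fails. Total variation does
not increase under $P$, so $\dtv(\pi^j_u,\pi^j_v)>1/4$ for all $u\ne v$ and $j\le T$.
Let $H$ denote entropy and $\mathrm{KL}$ relative entropy. Since
$\pi^{j+1}_u=\sum_vP(u,v)\pi^j_v$, Pinsker's inequality gives
\begin{align*}
H(\pi^{j+1}_u)-\sum_vP(u,v)H(\pi^j_v)
&=\sum_vP(u,v)\,\mathrm{KL}(\pi^j_v\,\|\,\pi^{j+1}_u)\\
&\ge2\sum_vP(u,v)\,\dtv(\pi^j_v,\pi^{j+1}_u)^2 .
\end{align*}
At most one of the laws $\pi^j_v$ is within $1/8$ of $\pi^{j+1}_u$, and the others
have total weight at least $1/4$. The right side therefore exceeds $1/128$. It follows
that $\min_uH(\pi^T_u)>T/128\ge\ln N$, which is impossible.
\end{proof}

A walk of $T$ steps could use the strays of the best split up to $T$ times, and this
would cost a factor $\log N$ in their number. The ordering of Lemma \ref{lem:order}
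prevents it by forcing the walk to spread out geometrically fast.

\begin{proposition}\label{prop:pair}
Suppose there is at least one block and the blocks are ordered as in
\eqref{eq:order}. Suppose each block has more than $D$ free witnesses, where $D>0$
and $D\ge6\lambda$. In polynomial time one can find blocks $u\ne v$ with the following
property. Let $A$ be a split that respects the blocks and separates $u$ from $v$. Let
$p=p_\varepsilon(A)$, and let $p'$ count the free $\varepsilon$-strays of $A$ that
touch $u$ or $v$. Then
\begin{equation}\label{eq:pair}
\frac{p'}{D-2\lambda}+\frac{p}{D-4\lambda}
\left(\frac{2\lambda}{D-2\lambda}+\frac1{24}\right)\ge\frac{17}{24}.
\end{equation}
\end{proposition}

\begin{proof}
\underline{The walk.} Let $W(B)$ consist of the free witnesses of $B$ that touch no
earlier block. These sets are disjoint, and $\#W(B)>D-2\lambda$. From the block $B$,
choose $\bx\in W(B)$ uniformly and move as follows.
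\begin{enumerate}[(a)]
\item If $\bx$ touches a block other than $B$, go to the last block it touches.
\item Otherwise go to a block $B'\ne B$ with probability proportional to $\bx(B')$.
\end{enumerate}
In case (b) the normalizing constant is $1-\bx(B)-\bx(E_0)-\bx(E_1)>c-2\varepsilon$,
and each $\bx(B')$ is at most $\varepsilon$. Put
\[
\gamma:=\frac{\varepsilon}{c-2\varepsilon}\le\frac1{48T},\qquad
\eta:=\frac{2\lambda}{D-2\lambda}\le\frac12 .
\]
Write the transition matrix as $P=P_a+P_b$ according to the type of move. The entries
of $P_b$ are at most $\gamma$. A point that causes a move of type (a) into $B'$ touches
both $B'$ and an earlier block, and it belongs to only one $W(B)$. By
\eqref{eq:order}, the column sums of $P_a$ are at most $\eta$.

Hence the entries of $P$ are at most $3/4$. We compute $P^T$ and take $u,v$ as in Lemma
\ref{lem:entropy}. This choice does not involve $A$.

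\underline{Spreading.} The measure $\mu_j=P^j(u,\cdot)+P^j(v,\cdot)$ has mass $2$. The
bounds on $P_a$ and $P_b$ give $\max\mu_{j+1}\le\eta\max\mu_j+2\gamma$, and
$\max\mu_0=1$. Thus $\max\mu_j\le\eta^j+2\gamma/(1-\eta)$, and
\begin{equation}\label{eq:spread}
\sum_{j=1}^{T-1}\max\mu_j\le\frac{\eta+2T\gamma}{1-\eta}.
\end{equation}

\underline{Changes of side.} Let $O$ be the set of $\varepsilon$-strays of $A$, and put
$\beta(B)=\#(O\cap W(B))/(D-2\lambda)$. Suppose the chosen point is not in $O$. By
\eqref{eq:touch}, a move of type (a) does not change sides, and a move of type (b)
changes sides with probability at most $\gamma$. So a step from $B$ changes sides with
probability at most $\gamma+\beta(B)$. Because the sets $W(B)$ are disjoint,
\[
\beta(u)+\beta(v)\le\frac{p'}{D-2\lambda},\qquad
\sum_B\beta(B)\le\frac{p}{D-2\lambda}.
\]
Let $\Delta$ be the expected total number of changes of side made in $T$ steps by a walk
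from $u$ and a walk from $v$. Treating the first step separately and using
\eqref{eq:spread}, we get
\[
\Delta\le2T\gamma+\frac{p'}{D-2\lambda}
+\frac{p}{D-2\lambda}\cdot\frac{\eta+2T\gamma}{1-\eta}.
\]
The walks start on opposite sides, so their laws at time $T$ are at distance at least
$1-\Delta$. Hence $\Delta\ge3/4$. Substituting $2T\gamma\le1/24$ and
$(D-2\lambda)(1-\eta)=D-4\lambda$ gives \eqref{eq:pair}.
\end{proof}

\subsection{A deterministic search}

\begin{theorem}\label{thm:six}
There is a deterministic polynomial time algorithm that, given $c\in(0,1/2)$ and
$\bx_1,\dots,\bx_k\in C^N_+$, returns a split $B$ with
\[
p_c(B)\le6\min_A\,p_{c/\Lambda}(A),
\]
where $\Lambda=O(\log N)$ is given by \eqref{eq:const}.
\end{theorem}

\begin{proof}
For each $p=0,\dots,k$, start with empty poles and singleton blocks, and repeat the
following while at least two blocks remain. If a block has at most $6p$ witnesses,
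record it and stop. Otherwise apply Lemma \ref{lem:order} with $\lambda=p$. If it
yields a linked family, merge the family. If it yields an ordering, merge the pair from
Proposition \ref{prop:pair} with $D=6p+1/2$. Finally, return the recorded block with the
fewest witnesses.

Let $A$ minimize $p_\varepsilon$ and consider the run with $p=p_\varepsilon(A)$. We
claim that $A$ always respects the blocks. It cannot divide a $p$-linked family, since
it would then have more than $p$ strays. It cannot separate the pair, since $p'\le p$
and the left side of \eqref{eq:pair} would be at most
\[
\frac14+\frac12\left(\frac12+\frac1{24}\right)=\frac{25}{48}<\frac{17}{24}.
\]
So this run never reaches a single block, and it records a block with at most $6p$
witnesses.
\end{proof}

\subsection{A search with no loss of mass}\label{sec:exact}

To remove the factor $6$ we must make mergers that could be wrong. By
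\eqref{eq:pair}, a wrong merger of a pair requires a fixed fraction of all the strays
to touch the pair itself. We show that blocks of this kind need special treatment only
a bounded number of times, so those times can be guessed.

\begin{theorem}\label{thm:exact}
There is a randomized algorithm that, given $c\in(0,1/2)$ and
$\bx_1,\dots,\bx_k\in C^N_+$, returns with probability at least $1/2$ a split $B$ with
\[
p_c(B)\le\min_A\,p_{c/\Lambda}(A),
\]
where $\Lambda=O(\log N)$ is given by \eqref{eq:const}. Its running time is $2^{2/c}$
times a polynomial, independent of $c$, in the length of the input.
\end{theorem}

\begin{proof}
Let $A$ minimize $p_\varepsilon$, let $O$ be its set of $\varepsilon$-strays, and let
$p=\#O$. The algorithm tries every value of $p$ and keeps the best split it sees, so we
may assume that $p$ is known. Theorem \ref{thm:six} covers $p=0$, so let $p\ge1$.

Call a configuration \emph{correct} if $A$ respects the blocks, $E_1\subset A$ and
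$E_0\subset A^c$. In a correct configuration, call a block \emph{exposed} if at least
$p/200$ points of $O$ touch it without touching the pole on its side. We first allow an
adviser who knows $A$. Before each step, if there is an exposed block, the adviser
replaces the step by moving such a block into the pole on its side.

\underline{The procedure.} Start with empty poles and singleton blocks. Repeatedly use
the first rule that applies.
\begin{enumerate}[R1.]
\item If no block remains, return $E_1$. If a block has at most $p$ witnesses, return
it.
\item If at least $p/2$ witnesses of a block touch both poles, move the block into a
pole chosen by a fair coin.
\item If at least $p/8$ witnesses of a block touch $E_i$ but not $E_{1-i}$, move the
block into $E_i$.
\item Apply Lemma \ref{lem:order} with $\lambda=p/100$. If it yields a linked family
$X$, run a \emph{phase} on $X$. Call a free point \emph{active} if it touches at least
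two blocks of $X$. Each step of the phase picks an active point uniformly and merges the
blocks of $X$ that it touches. The phase ends when $X$ has become one block or the
adviser intervenes.
\item Otherwise merge the pair from Proposition \ref{prop:pair} with $D=p/4$.
\end{enumerate}
When R1--R3 do not apply, each block has more than $p-p/2-2(p/8)=p/4$ free witnesses, so
R5 is well defined. During a phase the poles are fixed and blocks only grow, so $X$ stays
linked while it has two or more blocks. Every step reduces the number of blocks, so there
are at most $N$ steps. If the configuration stays correct, the output is either $A$ or a
split with at most $p$ witnesses. Both have at most $p$ $c$-strays.

\underline{There are at most $400$ interventions.} The number of pairs $(\bx,i)$ such
that $\bx\in O$ touches $E_i$ never decreases and is at most $2p$. Each intervention
raises it by at least $p/200$.

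\underline{Rules R3 and R5 preserve correctness.} They are applied only when no block is
exposed. Suppose R3 moves a block into $E_i$ although it lies on the side of $E_{1-i}$.
The witnesses in question then touch both sides, so they belong to $O$. They do not touch
$E_{1-i}$, so the block is exposed, a contradiction.

Suppose $A$ separates the pair in R5. Neither block is exposed, so $p'<p/100$. The left
side of \eqref{eq:pair} is then less than
\[
\frac1{23}+\frac{100}{21}\left(\frac2{23}+\frac1{24}\right)<0.66<\frac{17}{24},
\]
which is again a contradiction.

\underline{Rule R2 is used at most $2/c$ times in a correct run.} A point that touches
both poles belongs to $O$. So a block $B$ moved by R2 has
$\sum_{\bx\in O}\bx(B)>cp/2$. These blocks are disjoint, and $\sum_{\bx\in O}\bx([N])=p$.

\underline{Phases.} If all blocks of $X$ lie on one side, the phase preserves
correctness. Call the other phases \emph{risky}. A risky phase that preserves correctness
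always has blocks on both sides, so it must end with an intervention. A correct run
therefore has at most $400$ risky phases.

We claim that from a correct configuration in a risky phase with $\#X=j$, the rest of the
phase preserves correctness with probability at least $j^{-400}$. The proof is an
induction on $j$ of the kind used for random contraction \cite{KS,GKP}. If a block is
exposed, the phase ends and there is nothing to prove. Otherwise let $G$ be the set of
active points outside $O$, and let $h(\bx)\ge2$ count the blocks of $X$ touched by an
active point $\bx$. Each block of $X$ is touched by more than $p/100$ active points, and
fewer than $p/200$ of them lie in $O$. Hence
\[
\sum_{\bx\in G}(h(\bx)-1)\ge\frac12\sum_{\bx\in G}h(\bx)\ge\frac{jp}{400}.
\]
By \eqref{eq:touch}, choosing $\bx\in G$ preserves correctness, and it leaves
$j-h(\bx)+1$ blocks in $X$. Use the induction hypothesis and the inequality
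$(1-y)^{-400}\ge1+400y$ for $0\le y<1$. The required probability is at least
\[
\frac1{\#G+p}\sum_{\bx\in G}(j-h(\bx)+1)^{-400}
\ge\frac{j^{-400}}{\#G+p}\Bigl(\#G+\frac{400}j\sum_{\bx\in G}(h(\bx)-1)\Bigr)
\ge j^{-400}.
\]

Now take the indicator that the run has been correct so far, and multiply it by $2$ after
each coin toss and by $N^{400}$ after each risky phase. Observed between applications of
the rules, this process is a submartingale starting at $1$. It is bounded by
$2^{2/c}N^{400^2}$. Hence the advised run is correct to the end with probability at least
$2^{-2/c}N^{-400^2}$.

\underline{Removing the adviser.} An intervention is described by its step number, an
index in the block, and a pole. So there are at most $(2N^2+1)^{400}$ lists of at most
$400$ interventions. Draw one uniformly and follow it, abandoning the run if an
instruction cannot be carried out or the output is not a split. For every outcome of the
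other random choices that makes the advised run correct, some list reproduces that run.
One run therefore succeeds with probability at least $2^{-2/c}N^{-C}$ for an absolute
constant $C$. Make $\lceil2^{2/c}N^{C}\rceil$ independent runs and return the best split.
\end{proof}

\begin{remark}
Further repetition makes the failure probability exponentially small. The running time
remains polynomial for buffers as narrow as $c=1/\log N$.
\end{remark}

\subsection{Consistency}

Because strays are tolerated, convergence of the empirical angular measure is enough to
pass to the limit. Convergence of its support, which needs an additional condition
\cite[Section 2.2]{LR}, is not required.

\begin{corollary}
Let $\hat B$ be a split, computed from the data, that satisfies \eqref{eq:goal}, and put
$\varepsilon=c/\Lambda$.
\begin{enumerate}[(a)]
\item If $\hat\s_n\Rightarrow\s$ in probability, then for every
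$\varepsilon'\in[0,\varepsilon)$,
\[
\prob\bigl(q_c(\hat B,\s)\le\min_Aq_{\varepsilon'}(A,\s)\bigr)\to1 .
\]
\item If the list consists of $k$ independent draws from $\s_t$, then with probability at
least $1-\delta$,
\[
\sqrt{q_c(\hat B,\s_t)}\le\min_A\sqrt{q_\varepsilon(A,\s_t)}
+2\sqrt{\frac{N+\ln(1/\delta)}k}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(a) The $c$-strays of a split form an open set, and the closure of its set of
$\varepsilon$-strays consists of $\varepsilon'$-strays. There are finitely many splits, so
the portmanteau theorem gives, for every $A$,
\[
q_c(\hat B,\s)\le q_c(\hat B,\hat\s_n)+o_P(1)\le q_\varepsilon(A,\hat\s_n)+o_P(1)
\le q_{\varepsilon'}(A,\s)+o_P(1).
\]
The left side takes finitely many values, so the error term can be dropped with
probability tending to one.

(b) Relative entropy between Bernoulli laws with means $a$ and $q$ is at least
$(\sqrt a-\sqrt q)^2$. By Chernoff's bound, the square root of a binomial proportion
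deviates from $\sqrt q$ by more than $y$ in a given direction with probability at most
$e^{-ky^2}$. Take $ky^2=N+\ln(1/\delta)$. Apply the lower bound to the $c$-strays of all
$2^{N-1}-1$ divisions and the upper bound to the $\varepsilon$-strays of the minimizing
$A$. Then use \eqref{eq:goal}.
\end{proof}

\section{Necessity of the wider buffer}\label{sec:hard}

We now encode a Boolean formula in a list of directions. The risks are Boolean functions,
and a satisfying assignment splits them according to their values. This is the idea of the
long code \cite{BGS}. We decode through short lists of local assignments, as in
\cite{AGH}, and the constraint we impose is a bound on block sensitivity \cite{Nisan}.
Full long codes would give too many risks for a nearly sharp bound. We use a family of
small decision trees that is closed under pruning.

\subsection{Definition of the hard instances}

We need the following standard consequence of the PCP theorem \cite{ALMSS} and the
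parallel repetition theorem \cite{Raz}; see \cite[Section 2]{Hastad}.

\begin{theorem}[\cite{ALMSS,Raz}]\label{thm:pcp}
There are a constant $\tau>0$ and a polynomial time map from 3-CNF formulas $\varphi$ to
3-CNF formulas $\psi$, with three distinct variables in each clause, such that $\psi$ is
satisfiable if $\varphi$ is. If $\varphi$ is unsatisfiable, then for every $h\ge1$ the
following game cannot be won with probability greater than $2^{-\tau h}$.

Draw $h$ clauses of $\psi$ independently and uniformly, and draw a variable uniformly from
each. One player sees only the clauses and assigns values to their variables. The other
sees only the drawn variables and assigns values to them. They win if the first assignment
satisfies the clauses and the two assignments agree.
\end{theorem}

Let $\psi$ have $m$ variables and let $2\le r\le m$. Choose the least $h$ with
$2^{-\tau h}<r^{-3}$, so that $h=O(\log r)$.

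A \emph{tree} is a binary decision tree. Its inner nodes query variables of $\psi$, with
repetitions allowed, and its leaves are labelled $0$ or $1$. It computes a function on
$\{0,1\}^m$. The \emph{region} of a leaf is the set of assignments that reach it. To
\emph{prune} a leaf is to delete it and replace its parent by the subtree of its sibling.
This changes the function only on the region of the pruned leaf.

\begin{definition}[The risks]
A tree is \emph{narrow} if it has depth at most $3h$ and each level has at most $r$ inner
nodes, all querying the same variable. A \emph{basic} tree is obtained from a tree with
fewer than $r$ leaves by replacing one leaf with a narrow tree. Let $V$ be the set of
functions computed by basic trees and by the trees obtained from them through successive
prunings. Put $N=\#V$ and identify $V$ with $[N]$.
\end{definition}

\begin{definition}[The directions]
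A tuple $(v;v_1,\dots,v_r)\in V^{r+1}$ is a \emph{star} if there are at most $h$ clauses of
$\psi$ such that every assignment $a$ satisfying them has $v_i(a)\ne v(a)$ for at most one
index $i$. For each star, the list contains the point
\begin{equation}\label{eq:star}
\bx=\frac12\,\be_v+\frac1{2r}\sum_{i=1}^r\be_{v_i}.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:size}
We have $m\le N\le m^{O(r)}$, and the list can be computed in time $m^{O(r^2)}$ from the
set of clauses of $\psi$.
\end{lemma}

\begin{proof}
Each variable is a function in $V$. A basic tree has at most $\ell=r+3hr$ leaves. Its shape,
its leaf labels and the position of its narrow part can be chosen in $2^{O(\ell)}$ ways, and
its variables in at most $m^{r+3h}$ ways. The result of successive prunings is determined by
the surviving leaves, which gives a further factor $2^\ell$. Since $h=O(\log r)$ and
$r\le m$, the total is $m^{O(r)}$.

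Each function in $V$ depends on at most $r+3h$ variables. Equality of functions and the star
condition can therefore be checked by trying all choices of at most $h$ clauses and all
assignments to $O(r^2)$ variables.
\end{proof}

\subsection{Connection between splits and satisfying assignments}

\begin{proposition}\label{prop:gap}
If $\varphi$ is satisfiable, some split has no $1/(2r)$-strays in the list. If $\varphi$ is
unsatisfiable, then for every split $A$ the list contains a point with $\bx(A)=1/2$.
\end{proposition}

\begin{proof}
Let $a$ satisfy $\psi$ and put $A=\{v\in V:v(a)=1\}$. This is a split because both constant
functions belong to $V$. In \eqref{eq:star}, the side that does not contain $v$ has share at
most $1/(2r)$. This proves the first statement.

Now let $\varphi$ be unsatisfiable. Suppose $A\subset V$ has $\bx(A)\ne1/2$ for every point
of the list, and let $f$ be the indicator of $A$. Then
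\begin{equation}\label{eq:nostar}
\text{every star has $f(v_i)=f(v)$ for at least one $i$.}
\end{equation}
We show that $f$ is constant, so that $A$ is not a split.

\underline{Step 1: relabelling a leaf of a small tree.} Let $u$ be computed by a tree with
fewer than $r$ leaves, and let $\sigma$ be the region of one leaf. For
$S\subset\{0,1\}^m$, let $u^S$ be $u$ with its values reversed on $\sigma\cap S$. Call $S$
\emph{live} if $u^S\in V$ and $f(u^S)\ne f(u)$. The empty set is not live. We claim that
$\{0,1\}^m$ is not live either. Suppose that it is.

For a list $y=(y_1,\dots,y_j)$ of $j\le3h$ variables, a \emph{$y$-cell} is a nonempty set of
assignments obtained by fixing the values of these variables. A set is \emph{$y$-small} if it
is a union of fewer than $r$ such cells.

Suppose $S$ is a union of $y$-cells that meets at most $r$ cells of $(y_1,\dots,y_{j-1})$.
Then $u^S\in V$. Indeed, replace the leaf by the narrow tree whose inner nodes at level $i<j$
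are the $(y_1,\dots,y_i)$-cells meeting $S$, each querying $y_{i+1}$. In particular,
$u^S\in V$ for every $y$-small $S$. We record three consequences of \eqref{eq:nostar}.
\begin{enumerate}[(i)]
\item \emph{If $y'$ extends $y$ and has length at most $3h$, every live $y$-small set $S$
contains a live $y'$-small set.} It suffices to add one variable. All unions of $y'$-cells
inside $S$ then give members of $V$. Let $S'$ be a minimal live one. If $S'$ had $r$ distinct
cells $Q_1,\dots,Q_r$, then
$(u^{S'};u^{S'\setminus Q_1},\dots,u^{S'\setminus Q_r})$ would be a star violating
\eqref{eq:nostar}.
\item \emph{There are no $r$ pairwise disjoint live sets.} Such sets $S_1,\dots,S_r$ would
give the violating star $(u;u^{S_1},\dots,u^{S_r})$.
\item \emph{Let $z$ list the variables of $h$ clauses. A live $z$-small set $S$ stays live
when the cells that violate one of these clauses are removed.} If $S^*$ is what remains, then
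$(u^S;u^{S^*},\dots,u^{S^*})$ is a star, so $f(u^{S^*})=f(u^S)$.
\end{enumerate}

We use these facts to play the game in Theorem \ref{thm:pcp}. For each list $y$ of $h$
variables, fix a live $y$-small set $S_y$. One exists by (i), starting from the empty list.
For each list $\mathcal C$ of $h$ clauses, with variables $z$, choose a maximal family of
pairwise disjoint live $z$-small sets whose cells satisfy $\mathcal C$. By (ii), its union
$H_{\mathcal C}$ has fewer than $r^2$ cells. Note that $z$-cells do not depend on the order
of $z$.

Suppose $y$ is drawn from $\mathcal C$, and order $z$ so that it begins with $y$. By (i) and
(iii), $S_y$ contains a live $z$-small set whose cells satisfy $\mathcal C$. By maximality,
this set meets $H_{\mathcal C}$. So some cell of $H_{\mathcal C}$ lies in a cell of $S_y$. Let
the players answer with independent uniform cells of $H_{\mathcal C}$ and $S_y$. They win with
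probability at least $r^{-3}>2^{-\tau h}$. This contradiction proves the claim.

\underline{Step 2: all trees.} By Step 1, relabelling one leaf of a tree with fewer than $r$
leaves does not change $f$. Hence $f(u)=f(0)$ for the function $u$ of every such tree.

We continue by induction on the number of leaves. Let $v$ be computed by a basic tree, or a
pruned one, with at least $r$ leaves. Choose $r$ of its leaves, and let $v_i$ be the function
obtained by pruning the $i$th of them alone. The regions of the leaves are disjoint, so
$(v;v_1,\dots,v_r)$ is a star. By induction $f(v_i)=f(0)$ for all $i$, and \eqref{eq:nostar}
gives $f(v)=f(0)$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thm:hard}
Fix $c\in(0,1/2)$ and a function $\Lambda(N)\ge1$. Suppose a randomized polynomial time
algorithm returns, with probability at least $1/2$, a split $B$ with $p_c(B)=0$ whenever
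$\min_Ap_{c/\Lambda(N)}(A)=0$.
\begin{enumerate}[(a)]
\item If $\Lambda$ is bounded, then $\mathrm{NP}=\mathrm{RP}$.
\item If $\Lambda(N)=o(\log N/\log\log N)$, then for every $\delta>0$, satisfiability of 3-CNF
formulas of length $L$ can be decided by a randomized algorithm in time $O(2^{L^\delta})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Build the list from $\varphi$, run the algorithm, and accept if it returns a split with no
share equal to $1/2$. By Proposition \ref{prop:gap}, an unsatisfiable formula is never
accepted. A satisfiable formula is accepted with probability at least $1/2$, provided that
$\Lambda(N)\le2cr$. Formulas with bounded $m$ can be decided directly.

For (a), a constant $r$ suffices, and by Lemma \ref{lem:size} the whole procedure takes
polynomial time.

For (b), we may assume $\delta<1$. Choose $d\ge1$ with $m\le L^d$, and put
$r=\lceil m^{\delta/(3d)}\rceil$. The function $y/\log y$ is increasing for large $y$, and
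$\log m\le\log N=O(r\log m)$. Therefore
\[
\frac{\log N}{\log\log N}=O\Bigl(\frac{r\log m}{\log r}\Bigr)=O(r).
\]
So $\Lambda(N)=o(r)$, and the proviso holds for large $m$. Apart from a polynomial in $L$, the
running time is $m^{O(r^2)}=\exp(O(L^{2\delta/3}\log L))$.
\end{proof}

\begin{remark}
The conclusion of (b) contradicts the randomized exponential time hypothesis. The best split
in the hard instances has no strays at all, so the lower bound persists if the right side of
\eqref{eq:goal} is multiplied by any finite factor. Hence the value of $\Lambda$ in both
Theorems \ref{thm:six} and \ref{thm:exact} is optimal up to a factor $O(\log\log N)$.
\end{remark}

\begin{remark}
The obstacle is not slow convergence to the angular measure. Let $\Theta$ be uniform on the
list and let $R$ be an independent Pareto variable. Then $\bZ=R\Theta$ is multivariate
regularly varying, with $\s_t=\s$ for all $t$. Its margins are tail equivalent, because the
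star $(v;v,\dots,v)$ places each $\be_v$ in the list. The search is hard even when this
angular measure is known exactly.
\end{remark}

\subsection{Final thoughts}

The results concern orders of growth. The constant in \eqref{eq:const} and the degree of the
polynomial in Theorem \ref{thm:exact} are far too large to guide a numerical choice of buffer.
The procedure of Theorem \ref{thm:six} needs only minimum cuts and matrix powers, but we have
not studied its behavior on data. A split that it proposes can be checked on held-out
observations with the test of \cite{LR}.

Two questions remain open. The first is whether the factor $\log\log N$ between the bounds can
be removed. The second concerns the sizes of the groups. A point is a $c$-stray of fewer than
$1/c$ single risks, so some single risk has at most $k/(cN)$ strays. Our guarantee is therefore
informative when some group is better separated from the rest than any single risk is. We do
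not know whether a logarithmic widening still suffices when both groups are required to be
large.

\end{document}
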